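# A Polynomial Gap Between Cut Entropies and Multiparty Pure-State Conversion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate at which many copies of one multiparty pure state can be converted into another by LOCC is bounded by the ratio of their entanglement entropies across every cut. We show that this bound can be too large by a factor polynomial in the number of parties $m$. We construct two states with identical Schmidt coefficients across all cuts whose conversion rate is $\Theta(1/\sqrt m)$, with an exponential strong converse under separable operations. In the other direction, the bound is achievable within a factor $m-1$ for all pure states, and within $O(r\log m)$ when the source is a product of pure states on at most $r$ parties each. For sources made of GHZ states on at most $r$ parties and arbitrary pure targets, the worst-case factor is $\Theta(r)$ whenever $m^{\epsilon}\le r\le\sqrt m$, with $\epsilon>0$ fixed. Finally, we consider $k$ disjoint groups that each want a GHZ state. For a source with sufficiently many parties and large groups, time-sharing is optimal up to a factor $1+o(1)$, although the cuts allow $k$ times its total rate.

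## I. Introduction

A basic task of entanglement theory is to find the rate at which one shared state can be exchanged for another using local operations and classical communication (LOCC). For two parties and pure states, the rate is the ratio of the entropies of entanglement [1]. With more parties, each way of cutting them into two groups gives such a ratio, and the smallest ratio is an upper bound on the rate [2]. We call it the *cut bound*.

The cut bound is exact for assisted distillation, where the target is an EPR pair between two parties and everyone else helps [3, 4]. Dutil and Hayden [5] proved this min-cut theorem by a *split-transfer*, in which the helpers on the two sides of a minimum cut simultaneously merge their shares to the two recipients. They also showed that multiparty merging needs no time-sharing. Colomer and Winter [6] later obtained one-shot versions in terms of smooth entropies. In all of these results, the entanglement across cuts determines what many parties can achieve.

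For other targets the cut bound need not be attained. Two GHZ states and a triangle of EPR pairs have the same cut entropies but are not reversibly interconvertible [7]. Sun [8] and Shekhar and Elkouss [9] recently found the exact GHZ distillation rate of EPR networks, which on a long cycle is about half the minimum cut. These losses, like all the others we know of for pure states, are constant factors. Among positive results, the protocol of Streltsov, Meignant and Eisert [10] attains at least half of the cut bound for any three-party pure states. Flow methods also give approximate min-cut theorems for distributing EPR and GHZ states over networks of bipartite links [11]. It is therefore natural to ask whether the cut bound is always correct up to a constant, or up to a power of $\log m$.

Our first result is that it is not. Two $m$-party states can be equivalent under local unitaries across every bipartition and still have conversion rate of order $1/\sqrt m$. The reason is that a system in one of many nonorthogonal states can be small while its classical description is long, as is familiar from visible compression [12]. Each share of our target has these two properties, and the cuts register only its size. The source is a superposition of classical codewords. It has too little entanglement to supply every party with a quantum system, and its symbols are too short to supply the descriptions.

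Our second result limits how large the loss can be. It never exceeds $m-1$, and it is $O(\log m)$ when the source is a network of EPR pairs, whatever the pure target. For networks of GHZ states on at most $r$ parties, we determine the worst-case loss up to a constant factor when $m^\epsilon\le r\le\sqrt m$. The protocols combine assisted distillation with teleportation along trees [13, 14] and an adaptation of Räcke's hierarchical routing [15].

Our third result concerns assisted distillation for several groups at once. We exhibit a source for which, in contrast to merging, there is essentially nothing better to do than to serve the groups in turn.

**Structure of the paper:** Section II states the main results. Section III gives a necessary condition for converting one state into another, which Section IV applies to a pair of states with equal spectra. Section V contains the general protocols, and Section VI a network on which they are optimal up to a constant. Section VII treats distillation for several groups. The appendices collect known facts and prove an entropy inequality.

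**Notation:** All systems are finite dimensional and $\log$ is to base two. The parties form the set $[m]=\{1,\dots,m\}$. For $X\subseteq[m]$, $S(X)_\psi$ is the von Neumann entropy of the shares of $\psi$ held by $X$, and $H$ denotes Shannon entropy. We say that $X$ *splits* a set $E$ if both $E\cap X$ and $E\setminus X$ are nonempty. The fidelity with a pure state is $F(\rho,\phi)=\sqrt{\langle\phi|\rho|\phi\rangle}$. A GHZ state of dimension $d$ on $E$ is $d^{-1/2}\sum_{i=1}^d|i\rangle^{\otimes E}$. A channel is *separable* if it has Kraus operators of the form $M_t=\bigotimes_a M_{t,a}$. Every LOCC protocol, with any number of rounds, is separable.

## II. Definitions and Main Results

**Definition 1 (Conversion Rate and Cut Bound).** Let $\psi$ and $\phi$ be $m$-party pure states, with $\phi$ not fully product. The rate $R(\psi\to\phi)$ is the supremum of the numbers $\rho$ for which there are LOCC protocols $\Lambda_n$ with
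$$F\big(\Lambda_n(\psi^{\otimes n}),\phi^{\otimes\lfloor\rho n\rfloor}\big)\to1 .$$
The parties have no other entanglement, and in particular no catalyst. The cut bound is
$$U(\psi\to\phi):=\min_{X:\,S(X)_\phi>0}\frac{S(X)_\psi}{S(X)_\phi}.$$

We always have $R\le U$ [2].

**Theorem 2 (Equal Spectra, Small Rate).** *For every $m\ge64$ there are $m$-party pure states $\psi$ and $\phi$, of local dimension at most $4m^2$, with the same Schmidt coefficients across every cut and with*
$$\frac1{\lfloor\sqrt m\rfloor}\le R(\psi\to\phi)\le\frac{16}{\lfloor\sqrt m\rfloor}.$$
*At any rate above the upper bound, the fidelity attainable by separable channels decays exponentially in the number of copies.*

Since $R(\psi\to\psi)=1$, no valid upper bound that depends only on the Schmidt spectra of the source and target can be smaller than $1$ for this pair.

To describe which sources allow such a loss, we classify them by the number of parties that their independent components involve.

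**Definition 3 (Networks and the Gap).** Let $2\le r\le m$. An *$r$-local network* is a tensor product of pure states, called links, each shared by at most $r$ of the $m$ parties. It is a *GHZ network* if every link is a GHZ state. Let $\Gamma(m,r)$ be the supremum of $U(\psi\to\phi)/R(\psi\to\phi)$ over all $r$-local networks $\psi$ and all pure targets $\phi$ with $U>0$. Define $\Gamma_{\rm GHZ}(m,r)$ in the same way, with $\psi$ also required to be a GHZ network.

Every pure state is an $m$-local network, so $\Gamma(m,m)$ is the worst case over all pairs of pure states.

**Theorem 4 (Size of the Gap).** *For $2\le r\le m$,*
$$\frac{\min\{r,\lfloor\sqrt m\rfloor\}}{32}\le\Gamma_{\rm GHZ}(m,r)\le64(r-1)\frac{\log m}{\log r},$$
$$\Gamma_{\rm GHZ}(m,r)\le\Gamma(m,r)\le\min\{m-1,\;64(r-1)\log m\}.$$
*In particular, for fixed $\epsilon>0$ and $m^\epsilon\le r\le\sqrt m$, we have $\Gamma_{\rm GHZ}(m,r)=\Theta(r)$.*

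## III. A Condition for Conversion

Consider a single copy of a source and a target of the forms
$$|\psi\rangle=\sum_{x\in C}\psi_x\,|x_1\rangle\cdots|x_m\rangle,\qquad|\phi\rangle=\frac1{\sqrt K}\sum_{y=1}^K\ \bigotimes_{a=1}^m|\phi_a(y)\rangle.\tag{1}$$
The source is written in local orthonormal bases, each with at most $A$ elements, and $|C|\le D$. We call $A$ its *alphabet size* and $D$ its *support size*. In the target, the $\phi_a(y)$ are unit vectors and the $K$ product vectors are orthonormal. The vectors of an individual party need not be orthogonal.

A *dictionary* assigns to each party $a$ and each symbol $x_a$ a unit vector $v_a(x_a)$ in that party's output space. For $\theta>0$, we say that the dictionary *$\theta$-covers* the label $y$ if
$$\prod_{a=1}^m|\langle\phi_a(y)|v_a(x_a)\rangle|^2\ge\theta\quad\text{for some }x\in C.\tag{2}$$
Let $L(\theta)$ be the largest number of labels that one dictionary can $\theta$-cover.

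**Proposition 5 (Covering Condition).** *For every separable channel $\Lambda$ and every $\theta>0$,*
$$F(\Lambda(\psi),\phi)\le\sqrt{L(\theta)/K}+\sqrt{KD\theta}.\tag{3}$$

**Proof.** Let $M_t=\bigotimes_aM_{t,a}$ be the Kraus operators, so that $F^2=\sum_t|\langle\phi|M_t|\psi\rangle|^2$. For each $t$, form a dictionary by normalizing the vectors $M_{t,a}|x_a\rangle$, choosing arbitrarily when such a vector is zero. Write $\phi=\phi_t'+\phi_t''$, where $\phi'_t$ consists of the terms of eq. (1) whose labels this dictionary $\theta$-covers.

By orthonormality $\|\phi'_t\|^2\le L(\theta)/K$, so
$$|\langle\phi'_t|M_t|\psi\rangle|\le\sqrt{L(\theta)/K}\;\big\|M_t|\psi\rangle\big\|.$$
If $y$ is not covered, then for every $x\in C$ the overlap of $\bigotimes_a\phi_a(y)$ with $M_t|x\rangle$ has modulus at most $\sqrt\theta\,\|M_t|x\rangle\|$. There are at most $K$ such labels, so
$$|\langle\phi''_t|M_t|\psi\rangle|\le\sqrt{K\theta}\,\sum_{x\in C}|\psi_x|\,\big\|M_t|x\rangle\big\|.$$
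Add the two bounds and use the triangle inequality for the $\ell_2$ norm in the index $t$. Every unit vector $\xi$ satisfies $\sum_t\|M_t\xi\|^2=1$, and $\sum_x|\psi_x|\le\sqrt D$. This gives eq. (3). ∎

A successful conversion thus requires a dictionary that covers most labels at a threshold of order $1/(KD)$. This threshold is very small, but it bounds a product of $m$ overlaps. When $m$ is large, some individual overlap must be substantial.

## IV. Twisted Reed–Solomon States

### A. The states

Fix integers $s\ge2$ and $m\ge2s$, a prime $q\ge m$, and distinct points $z_1,\dots,z_m\in\mathbb F_q$. Put $\tau:=s+1$, so that $\tau<q$, and $\omega:=e^{2\pi i/q}$. Let $\mathcal P_s$ be the set of polynomials over $\mathbb F_q$ of degree less than $s$. The Reed–Solomon state, familiar from quantum secret sharing [16], is
$$|\mathrm{RS}_s\rangle:=q^{-s/2}\sum_{P\in\mathcal P_s}\bigotimes_{a=1}^m|P(z_a)\rangle .$$

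For $P\in\mathcal P_s$ and $c\in\mathbb F_q$, define
$$|\chi_{P,c}\rangle:=q^{-1/2}\sum_{u\in\mathbb F_q}\omega^{cu+u^2P(u)}|u\rangle .$$
For fixed $P$, these $q$ vectors form an orthonormal basis. Our target is
$$|\phi_s\rangle:=q^{-s}\sum_{P,Q\in\mathcal P_s}\bigotimes_{a=1}^m|P(z_a)\rangle|\chi_{P,Q(z_a)}\rangle.\tag{4}$$
It consists of two Reed–Solomon states, the second written in local bases that depend on the whole polynomial of the first.

**Lemma 6.** *Across every cut $X$, both $\mathrm{RS}_s^{\otimes2}$ and $\phi_s$ have a flat Schmidt spectrum of rank $q^{2\min\{|X|,\,m-|X|,\,s\}}$.*

**Proof.** Restricted to any $s$ or more parties, the product vectors in eq. (4) are orthonormal. Indeed, if $P\ne P'$, the two polynomials differ at one of these parties, whose first registers are then orthogonal. If $P=P'$ and $Q\ne Q'$, the same holds for a second register.

We may assume $|X|\le m/2$. The complement of $X$ then has at least $s$ parties, so the reduced state on $X$ is the uniform mixture of the restricted product vectors. If $|X|\ge s$, this is flat of rank $q^{2s}$. If $|X|\le s$, the values of a random polynomial on $X$ are independent and uniform. Averaging over $Q$ and then over $P$ gives the maximally mixed state. The same argument applies to $\mathrm{RS}_s^{\otimes2}$, with $|c\rangle$ in place of $|\chi_{P,c}\rangle$. ∎

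### B. A one-shot converse

**Proposition 7 (One-Shot Converse).** *Let $\psi$ be any $m$-party pure state with alphabet size $A$ and support size $D$. For every separable channel $\Lambda$ and every $N\ge1$,*
$$F\big(\Lambda(\psi),\phi_s^{\otimes N}\big)\le2\left[mA\left(\frac{\tau!}{q^{\tau}}\right)^{N}\big(q^{2sN}D\big)^{\tau/m}\right]^{\frac m{2(m+\tau)}}.\tag{5}$$

The proof needs the fact that no state has a large overlap with many of the vectors $\chi$. This follows from the standard moment computation for polynomial phases. For $\mathbf P\in\mathcal P_s^N$ and $\mathbf c\in\mathbb F_q^N$, write $\chi_{\mathbf P,\mathbf c}=\bigotimes_i\chi_{P_i,c_i}$.

**Lemma 8.** *Every density operator $\sigma$ on $(\mathbb C^q)^{\otimes N}$ satisfies*
$$\sum_{\mathbf P,\mathbf c}\langle\chi_{\mathbf P,\mathbf c}|\sigma|\chi_{\mathbf P,\mathbf c}\rangle^{\tau}\le(\tau!)^N.$$

**Proof.** Let $W=\sum_{P,c}(|\chi_{P,c}\rangle\langle\chi_{P,c}|)^{\otimes\tau}$. As $(P,c)$ varies, $cu+u^2P(u)$ runs through all $q^\tau$ polynomials of degree at most $\tau$ with zero constant term. By orthogonality of characters, the entry $\langle u_1\dots u_\tau|W|u_1'\dots u_\tau'\rangle$ equals $1$ if
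$$\sum_iu_i^{\,l}=\sum_i(u_i')^l\quad\text{for }l=1,\dots,\tau,$$
and equals $0$ otherwise. Since $q>\tau$ is prime, Newton's identities show that these equations hold exactly when the two tuples are permutations of one another. Thus $W$ is a direct sum of all-ones blocks of size at most $\tau!$, and $\|W\|_\infty\le\tau!$. After reordering tensor factors, the sum in the lemma is $\mathrm{Tr}[\sigma^{\otimes\tau}W^{\otimes N}]\le(\tau!)^N$. ∎

**Proof of Proposition 7.** The target has the form (1), with $K=q^{2sN}$ labels $(\mathbf P,\mathbf Q)$. Fix a dictionary, and let $\sigma_{a,x_a}$ be the reduced state of $v_a(x_a)$ on the $N$ second registers of party $a$.

If $(\mathbf P,\mathbf Q)$ is $\theta$-covered, one factor in eq. (2) is at least $\theta^{1/m}$. Hence there are a party $a$ and a symbol $x_a$ such that, with $\mathbf c=\mathbf Q(z_a)$,
$$\langle\chi_{\mathbf P,\mathbf c}|\sigma_{a,x_a}|\chi_{\mathbf P,\mathbf c}\rangle\ge\theta^{1/m}.$$
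There are at most $mA$ choices of $(a,x_a)$. For each, Lemma 8 allows at most $(\tau!)^N\theta^{-\tau/m}$ pairs $(\mathbf P,\mathbf c)$. For each pair, there are $q^{(s-1)N}$ tuples $\mathbf Q$ with $\mathbf Q(z_a)=\mathbf c$. Therefore
$$\frac{L(\theta)}K\le\eta\,\theta^{-\tau/m},\qquad\eta:=mA\left(\frac{\tau!}{q^\tau}\right)^N.$$
Choose $\theta$ with $\theta^{1+\tau/m}=\eta/(KD)$. Then
$$\eta\,\theta^{-\tau/m}=KD\theta=\big[\eta(KD)^{\tau/m}\big]^{m/(m+\tau)},$$
and eq. (5) follows from Proposition 5. ∎

**Corollary 9 (I.I.D. Version).** *Let $\psi$ have alphabet size $q^\alpha$ and support size $q^\beta$, and suppose that*
$$\kappa:=1-\frac{\log_q(\tau!)}\tau-\frac{2s}m>0.$$
*Then*
$$R(\psi\to\phi_s)\le\frac1\kappa\left(\frac\alpha\tau+\frac\beta m\right).\tag{6}$$
*At every larger rate, the fidelity under separable channels decays exponentially.*

**Proof.** For the source $\psi^{\otimes n}$, the bracket in eq. (5) equals $m\,q^{\tau[n(\alpha/\tau+\beta/m)-\kappa N]}$. ∎

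The two terms in eq. (6) correspond to the two ways of supplying a party with $\chi_{P,c}$. Its description takes $\tau$ symbols, and each party holds only $\alpha$. Teleporting it to everyone takes about $m$ maximally entangled pairs of dimension $q$, whose joint support has about $q^m$ terms, while the source has only $q^\beta$.

### C. Proof of Theorem 2

**Proof.** Take $\tau=\lfloor\sqrt m\rfloor$, $s=\tau-1$ and a prime $q\in[m,2m]$. Let $\psi=\mathrm{RS}_s^{\otimes2}$ and $\phi=\phi_s$. Their spectra agree by Lemma 6.

For the converse, apply Corollary 9 with $\alpha=2$ and $\beta=2s$. We have $\log_q(\tau!)/\tau\le\log_q\tau\le1/2$ and $2s/m\le1/4$, so $\kappa\ge1/4$. Since $s/m\le1/\tau$, the right hand side of eq. (6) is at most $16/\tau$.

For the direct part, suppose that $s-1$ parties measure their shares of $\mathrm{RS}_s$ in the computational basis and announce the results. The remaining polynomials are $P_0+\lambda Z$ with $\lambda\in\mathbb F_q$, where $Z$ vanishes exactly at the measured points. Every other party can relabel its share as $|\lambda\rangle$, which gives a GHZ state of dimension $q$. Doing this on two copies with disjoint sets of measuring parties, and fusing the results (Appendix A), gives a GHZ state on all $m$ parties.

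From $2s$ copies of $\mathrm{RS}_s$ the parties thus obtain $q^{-s/2}\sum_P|P\rangle^{\otimes m}$. Controlled on its copy of $P$, party $a$ writes $P(z_a)$ into a new register and applies $|c\rangle\mapsto|\chi_{P,c}\rangle$ to its share of one further copy of $\mathrm{RS}_s$. Everyone then measures their copy of $P$ in the Fourier basis. The result is eq. (4) with a phase $\omega^{f(P)}$, where $f$ is a known linear functional. Since $f(P)$ is a linear combination of $P(z_1),\dots,P(z_s)$, the phase can be removed locally.

The protocol uses $2s+1\le2\tau$ copies of $\mathrm{RS}_s$ per copy of $\phi$, so $R\ge1/\tau$. ∎

The rate can also be small in both directions. On $2m$ parties, the states $\psi\otimes\phi$ and $\phi\otimes\psi$ have equal spectra and differ only by a permutation of the parties. A conversion in either direction contains a conversion from $\psi$ to $\phi$ on one half of the parties, one of whom can simulate the other half. Both rates are therefore at most $16/\lfloor\sqrt m\rfloor$.

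## V. Conversion Through EPR Pairs

We now turn to the upper bounds of Theorem 4. The protocols first distill EPR pairs and then teleport the target into place.

A *hierarchy* is a family of nonempty subsets of $[m]$, any two of them nested or disjoint, that contains $[m]$ and all singletons. Each member $X$ has a representative $p(X)\in X$. Each member $X\ne[m]$ has a parent $X^+$, the smallest member properly containing it. The following is the compress-and-teleport construction of [13, 14].

**Lemma 10.** *Given a hierarchy, any pure state $\phi$ can be prepared asymptotically at a cost per copy of $S(X)_\phi$ ebits between $p(X^+)$ and $p(X)$ for each member $X\ne[m]$. No ebits are needed when these two parties coincide.*

*In particular, if $T$ is a tree on the parties and $X_e$ is one component of $T$ with the edge $e$ removed, then $S(X_e)_\phi$ ebits on each edge $e$ suffice.*

**Proof.** Party $p([m])$ prepares $\phi^{\otimes N}$ locally. Going down the hierarchy, $p(X^+)$ compresses the shares intended for $X$ to $N(1+\epsilon)S(X)_\phi$ qubits [17] and teleports them to $p(X)$, who decompresses them. If $S(X)_\phi=0$, then $p(X)$ simply prepares these shares. Each of the finitely many steps changes the global state by $o(1)$ in trace norm.

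For the second statement, root $T$. Take as members the singletons and, for each vertex, the subtree below it, represented by that vertex. ∎

**Proposition 11 (Approximate Achievability of the Cut Bound).** *For every pure target $\phi$, we have $R(\psi\to\phi)\ge U(\psi\to\phi)/\gamma$, where one may take*

*(a) $\gamma=m-1$ for any pure state $\psi$;*

*(b) $\gamma=64(r-1)\log m$ for an $r$-local network;*

*(c) $\gamma=64(r-1)\log m/\log r$ for an $r$-local GHZ network.*

For (b) and (c) we use Räcke's duality between routing and tree embeddings [15]. The random hierarchy below is that of Fakcharoenphol, Rao and Talwar [18], built from the partitions of [19], and the case $r=2$ of the lemma is their theorem. Our use of logarithms of ball sizes is close to [20]. What we need in addition is a bound for sets of $r$ points that saves the factor $\log r$.

**Lemma 12.** *For every metric $\ell$ on $[m]$ there is a random hierarchy with the following property. Write $\ell_X:=\ell(p(X^+),p(X))$. For every $r\ge2$ and every nonempty set $E$ with at most $r$ points,*
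$$\mathbb E\sum_{X\text{ splits }E}\ell_X\le64(r-1)\frac{\log m}{\log r}\,\mathrm{diam}(E),\tag{7}$$
*where the sum runs over members of the hierarchy.*

**Proof.** Order the points uniformly at random. For $t>0$, the *$t$-center* of a point is the first point within distance $t$ of it. For each integer $j$, choose $t_j$ uniformly from $[2^j,2^{j+1})$, independently of the order. Put two points in the same *cell of level $i$* if they have the same $t_j$-center for every $j\ge i$.

The distinct cells, with arbitrary representatives, form a hierarchy. A cell of level $i$ has diameter at most $2^{i+2}$. If $i$ is the highest level at which $X\neq[m]$ is a cell, then $X^+$ is a cell of level $i+1$, and so $\ell_X\le2^{i+3}$.

Let $k(t)$ be the number of distinct $t$-centers of points of $E$, and let $n_i$ be the number of cells of level $i$ that meet $E$. Then
$$1\le n_i\le r,\qquad\log n_i\le\sum_{j\ge i}\log k(t_j).$$
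At most $2(n_i-1)$ cells of level $i$ split $E$, and concavity of the logarithm gives $n_i-1\le\frac{r-1}{\log r}\log n_i$. Hence
$$\sum_{X\text{ splits }E}\ell_X\le\frac{r-1}{\log r}\sum_i2^{i+4}\sum_{j\ge i}\log k(t_j)=32\,\frac{r-1}{\log r}\sum_j2^j\log k(t_j).\tag{8}$$
The expectation of the last sum is $\int_0^\infty\mathbb E[\log k(t)]\,dt$.

Fix $x\in E$ and put $\delta=\mathrm{diam}(E)$. Let $B(t)$ be the closed ball of radius $t$ around $x$. Set $b(t)=\log|B(t)|$ for $t\ge0$ and $b(t)=0$ for $t<0$. We claim that
$$\mathbb E[\log k(t)]\le b(t+\delta)-b(t-\delta).\tag{9}$$
All $t$-centers of points of $E$ lie in $B(t+\delta)$, which proves the claim for $t<\delta$. For $t\ge\delta$, each point of $B(t-\delta)$ is within distance $t$ of all of $E$. So $k(t)$ is at most the position of the first point of $B(t-\delta)$ in the order restricted to $B(t+\delta)$. This position has mean
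$$\frac{|B(t+\delta)|+1}{|B(t-\delta)|+1}\le\frac{|B(t+\delta)|}{|B(t-\delta)|},$$
and Jensen's inequality gives eq. (9).

Since $b$ increases from $0$ to $\log m$, the right hand side of eq. (9) has integral at most $2\delta\log m$. Substituting in eq. (8) proves the lemma. ∎

**Proof of Proposition 11.** Write $U=U(\psi\to\phi)$, so that $U\,S(X)_\phi\le S(X)_\psi$ for all $X$.

(a) Let $T$ be a Gomory–Hu tree of $\psi$ (Appendix A). By the min-cut theorem, the endpoints of an edge $e$ can distill $S(X_e)_\psi$ ebits per copy with the help of the others. Divide the copies equally among the $m-1$ edges. Per copy of the source, edge $e$ receives
$$\frac{S(X_e)_\psi}{m-1}\ge\frac U{m-1}\,S(X_e)_\phi$$
ebits. Lemma 10 completes the protocol.

(b), (c) Write $\psi=\bigotimes_i\psi_i$, with link $\psi_i$ shared by the set $E_i$. Let $\lambda_i(a,b)$ be the minimum cut of $\psi_i$ between $a,b\in E_i$. We define two polytopes of vectors indexed by pairs of parties.

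A *supply vector* is obtained by choosing one pair $\{a,b\}\subseteq E_i$ for each link and adding $\lambda_i(a,b)$ to the coordinate of that pair. Let $\mathcal S$ be the convex hull of the supply vectors. By the min-cut theorem and time-sharing, every vector of ebit rates in $\mathcal S$ can be distilled from $\psi$.

A *demand vector* is obtained by choosing a hierarchy and, for each member $X\ne[m]$, adding $S(X)_\phi$ along a simple path from $p(X^+)$ to $p(X)$ in the complete graph. Let $\mathcal D$ be the convex hull of the demand vectors. By Lemma 10, entanglement swapping and time-sharing, every vector in $\mathcal D$ suffices to prepare $\phi$ at rate one.

It is therefore enough to find $d\in\mathcal D$ and $c\in\mathcal S$ with $Ud\le\gamma c$ in every coordinate. By the minimax theorem and continuity, such vectors exist provided that
$$U\min_{d\in\mathcal D}\langle w,d\rangle\le\gamma\max_{c\in\mathcal S}\langle w,c\rangle\tag{10}$$
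for every strictly positive vector $w$.

Let $\ell$ be the shortest-path metric for the edge lengths $w$, and put
$$V_i:=\max_{a\ne b\in E_i}\lambda_i(a,b)\,\ell(a,b).$$
Since $\ell\le w$, the maximum in eq. (10) is at least $\sum_iV_i$. Taking the hierarchy of Lemma 12 and routing along shortest paths bounds the left hand side of eq. (10) by
$$\mathbb E\sum_XU\,S(X)_\phi\,\ell_X\le\sum_i\mathbb E\sum_XS(X\cap E_i)_{\psi_i}\,\ell_X.\tag{11}$$
It remains to show that the $i$th term is at most $\gamma V_i$.

If $\psi_i$ is a GHZ state of dimension $d_i$, its entropy is $\log d_i$ when $X$ splits $E_i$ and zero otherwise. Also $V_i=\mathrm{diam}(E_i)\log d_i$. So eq. (7) gives the required bound, which proves (c).

For a general link, let $T_i$ be a Gomory–Hu tree of $\psi_i$. By Lemma 10, $\psi_i$ can be prepared from $\lambda_i(a,b)$ ebits on each edge $\{a,b\}$ of $T_i$. The cut bound for this preparation says that
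$$S(X\cap E_i)_{\psi_i}\le\sum_{\{a,b\}\in T_i\text{ split by }X}\lambda_i(a,b).$$
Apply eq. (7) with $r=2$ to each edge of $T_i$. Each edge contributes at most $64V_i\log m$ to eq. (11), and there are at most $r-1$ edges. This proves (b). ∎

As an illustration, suppose that the parties are the vertices of a graph and that $S(X)_\phi$ is at most the number of edges leaving $X$, for every subset $X$. Then many copies of $\phi$ can be prepared using $64\log m$ ebits per edge and per copy.

## VI. A Worked Example

Proposition 11(c) treats each GHZ link crudely: it extracts a single maximally entangled pair from it. We now give a network for which no protocol does better by more than a constant factor. This supplies the remaining inequality of Theorem 4.

Let $r\ge4$ and $m=r^2$. Take $s=r$, $\tau=r+1$ and a prime $q\ge\tau^4$. The target is $\phi_s$. The source $\psi$ has one GHZ state of dimension $q$ on every set of $r$ parties. There are $\beta=\binom mr$ links, and each party belongs to $\alpha=\beta/r$ of them. The alphabet size is thus $q^\alpha$ and the support size is $q^\beta$.

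We first estimate the cut bound. Let $1\le x=|X|\le m/2$ and $\xi=\min\{x/r,1\}$. A uniformly random link misses $X$ with probability at most $(1-x/m)^r\le e^{-x/r}$. It lies inside $X$ with probability at most $(x/m)^r\le\xi/8$. So it is split by $X$ with probability at least $(1-1/e)\xi-\xi/8\ge\xi/2$. By Lemma 6,
$$S(X)_\psi\ge\frac{\beta\xi}2\log q=\frac\alpha2\min\{x,r\}\log q=\frac\alpha4\,S(X)_{\phi_s}.$$
Hence $U\ge\alpha/4$.

Next we apply Corollary 9. Here $\kappa\ge1-\frac14-\frac2r\ge\frac14$, so
$$R\le4\left(\frac\alpha{r+1}+\frac{\alpha r}{r^2}\right)\le\frac{8\alpha}r.$$
It follows that $U/R\ge r/32$.

**Proof of Theorem 4.** The upper bounds are Proposition 11, and $\Gamma_{\rm GHZ}\le\Gamma$ by definition. For the lower bound, let $r_0=\min\{r,\lfloor\sqrt m\rfloor\}$. If $r_0<4$, the claim follows from $\Gamma_{\rm GHZ}\ge1$. Otherwise, use the example with links of size $r_0$ on $r_0^2$ of the parties, and give the others trivial systems. These extra parties change neither $U$ nor $R$, since any one of the active parties can simulate them. ∎

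## VII. A Variant of Assisted Distillation: Several Groups

So far the targets have been designed to be expensive. The cut bound also fails by an unbounded factor for a direct extension of assisted distillation, in which $k$ disjoint groups each want a GHZ state. A tuple $(R_1,\dots,R_k)$ of nonnegative rates is *achievable* if $n$ copies of the source can be converted, with fidelity tending to one, into a product of GHZ states of dimension $2^{\lfloor nR_j\rfloor}$ on the groups $G_j$.

**Theorem 13 (Time-Sharing Can Be Nearly Optimal).** *Let $k\ge2$, let $q\ge2k$ be prime, and let $m=q$ parties share $\mathrm{RS}_k$. Let $G_1,\dots,G_k$ be any disjoint groups of $g=\lfloor q/k\rfloor$ parties each.*

*(a) Every tuple with $R_j\le\log q$ for all $j$ satisfies all the cut constraints.*

*(b) Every tuple with $\sum_jR_j\le\log q$ is achievable by time-sharing.*

*(c) Every tuple achievable by separable channels satisfies*
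$$\sum_jR_j\le\frac{(g+k)\log q+g(k-1)\log(2ek^2)}{g-1}.\tag{12}$$
*For fixed $k$ and $q\to\infty$, the right hand side is $(1+o(1))\log q$.*

The proof uses the following inequality, which says that no evaluation of a random curve has much more entropy than its average over a large set of points. It is an entropic form of the finite-field Kakeya estimates for curves [21, 22, 23]. Green and Ruzsa [24] gave such a form for lines. We derive the version needed here in Appendix B.

**Lemma 14.** *Let $q$ be prime and let $\mathbf P$ be a random element of $\mathcal P_s^n$ with any distribution. For every nonempty $G\subseteq\mathbb F_q$ and every $b\in\mathbb F_q$,*
$$H(\mathbf P(b))\le\frac1{|G|}\sum_{a\in G}H(\mathbf P(a))+n\log\frac{esq}{|G|}.$$

**Proof of Theorem 13.** Identify the parties with the points of $\mathbb F_q$. A set $X$ splits at most $\min\{|X|,m-|X|,k\}$ groups, so (a) follows from Lemma 6.

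For (b), let $k-1$ parties outside $G_j$ measure as in Section IV C, and let the remaining outsiders leave the resulting GHZ state. This serves $G_j$ at rate $\log q$, and time-sharing gives the claim.

For (c), apply Proposition 5 to $n$ copies of the source. The labels are the tuples $y=(y_1,\dots,y_k)$ of GHZ values, $\log K=\sum_j\lfloor nR_j\rfloor$, and $D=q^{kn}$. Fix a dictionary that $\theta$-covers $L(\theta)\ge1$ labels. Let $Y$ be uniform on these labels, and let $\mathbf P\in\mathcal P_k^n$ be a function of $Y$ whose codeword satisfies eq. (2).

For $a\in G_j$, the numbers $|\langle y_j|v_a(x_a)\rangle|^2$ form a conditional probability distribution of $y_j$ given $x_a$. Conditional entropy is at most the corresponding cross entropy, so eq. (2) gives
$$\sum_j\sum_{a\in G_j}H(Y_j\,|\,\mathbf P(a))\le\log(1/\theta).\tag{13}$$

Put $h_j(i):=\frac1g\sum_{a\in G_j}H(\mathbf P(a)\,|\,Y_1\dots Y_i)$. For each $a\in G_j$,
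$$H(Y_j|Y_1\dots Y_{j-1})\le I(Y_j:\mathbf P(a)\,|\,Y_1\dots Y_{j-1})+H(Y_j\,|\,\mathbf P(a)).$$
Average over $a\in G_j$, sum over $j$ and use eq. (13). This yields
$$\log L(\theta)=H(Y)\le\sum_{j=1}^k\big[h_j(j-1)-h_j(j)\big]+\frac1g\log(1/\theta).$$

Since $g\ge q/(2k)$, Lemma 14 applied conditionally on $Y_1\dots Y_j$ gives $h_{j+1}(j)\le h_j(j)+n\log(2ek^2)$. Also $h_1(0)\le n\log q$ and $h_k(k)\ge0$. The sum telescopes, and
$$\log L(\theta)\le n\log q+n(k-1)\log(2ek^2)+\frac1g\log(1/\theta).$$

Take $\theta=2^{-\delta n}/(KD)$. If eq. (12) is violated and $\delta>0$ is small enough, then both $L(\theta)/K$ and $KD\theta$ decay exponentially in $n$. By Proposition 5, so does the fidelity. ∎

## VIII. Discussion

We have measured how far the min-cut theorem for assisted distillation is from holding for general pure targets. For EPR networks it survives up to a logarithmic factor. For networks of $r$-party GHZ states with $m^\epsilon\le r\le\sqrt m$, the worst-case loss is of order $r$. Even complete agreement of all Schmidt spectra is compatible with a loss of order $\sqrt m$. All the converses follow from one covering condition, which holds for a single copy and any number of rounds of communication.

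We have not determined the worst case over unrestricted sources, where our bounds are $\lfloor\sqrt m\rfloor/32\le\Gamma(m,m)\le m-1$. The term $\beta/m$ in eq. (6) leaves room for a source to yield as many EPR pairs as its support permits. Going beyond $\sqrt m$ along these lines seems to require a source that yields far fewer EPR pairs in total than its cuts allow. That would be an analogue of Theorem 13 for groups of two parties, whereas our proof needs large groups. We also do not know whether the factor $\log m$ is necessary for EPR networks, or whether catalysts can remove the loss in Theorem 2.

## Appendix A: Miscellaneous Facts

**The min-cut theorem [4, 5].** For a multiparty pure state $\psi$ and two parties $a,b$, the optimal asymptotic rate at which LOCC among all parties produces ebits between $a$ and $b$ is
$$\lambda(a,b)=\min\{S(X)_\psi:\ a\in X,\ b\notin X\}.$$

**Gomory–Hu trees [25].** For every symmetric submodular function $f$ on the subsets of a finite set, there is a tree on that set with the following property. For each edge $e=\{a,b\}$, the component $X_e$ minimizes $f$ among the sets that split $\{a,b\}$. For a pure state, $f(X)=S(X)_\psi$ is symmetric, and it is submodular by strong subadditivity. Hence $S(X_e)_\psi=\lambda(a,b)$ on every edge.

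**GHZ states.** A party can leave a GHZ state by measuring in the Fourier basis, after which another party corrects a phase. Two GHZ states of dimension $d$ on sets with exactly one common party can be fused into one on the union. The common party measures the difference of its two values modulo $d$, and the holders of the second state shift their values accordingly. If the sets have several common parties, all but one of them first leave the second state.

**Multiplicities [22].** A polynomial $f$ in $N$ variables over $\mathbb F_q$ has multiplicity at least $\mu$ at a point if all its Hasse derivatives of order less than $\mu$ vanish there. We use four facts.

1. If $Z\subseteq\mathbb F_q^N$ and $|Z|\binom{\mu-1+N}N<\binom{\Delta+N}N$, then some nonzero $f$ of degree at most $\Delta$ has multiplicity at least $\mu$ at every point of $Z$.
2. Taking a Hasse derivative of order $i$ lowers multiplicities by at most $i$.
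3. If $\mathbf P$ is a tuple of univariate polynomials, the multiplicity of $f\circ\mathbf P$ at $a$ is at least that of $f$ at $\mathbf P(a)$.
4. The multiplicities of a nonzero $f$ at the points of $\mathbb F_q^N$ sum to at most $q^{N-1}\deg f$.

## Appendix B: Proof of Lemma 14

We first prove a bound for sets by the method of multiplicities [22], and then pass to entropies.

**Lemma 15.** *Let $b\in\mathbb F_q$, $1\le t\le q$ and $Z\subseteq\mathbb F_q^N$. Suppose that every point of $\mathbb F_q^N$ equals $\mathbf P(b)$ for some $\mathbf P\in\mathcal P_s^N$ such that $\mathbf P(a)\in Z$ for at least $t$ values of $a$. Then $|Z|\ge(t/s)^N$.*

**Proof.** Let $l$ be a positive integer, and suppose that
$$|Z|\binom{ls-1+N}N<\binom{lt-1+N}N.$$
By fact 1, there is a nonzero $f$ of degree less than $lt$ with multiplicity at least $ls$ on $Z$.

Let $f'$ be a Hasse derivative of $f$ of order less than $l$, and let $\mathbf P$ be one of the given curves. The polynomial $f'\circ\mathbf P$ has degree at most $lt(s-1)$. By facts 2 and 3, it has $t$ zeros of multiplicity at least $l(s-1)+1$. It therefore vanishes identically, and in particular $f'(\mathbf P(b))=0$.

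So $f$ has multiplicity at least $l$ at every point of $\mathbb F_q^N$. Fact 4 gives $lq\le\deg f<lt$, a contradiction. Hence
$$|Z|\ge\binom{lt-1+N}N\Big/\binom{ls-1+N}N$$
for every $l$, and the right hand side tends to $(t/s)^N$ as $l\to\infty$. ∎

**Proof of Lemma 14.** Let $G'\subseteq G$ have $t\ge1$ elements. For a nonempty set $\mathcal A\subseteq\mathcal P_s^N$, write $\mathcal A(a)=\{\mathbf P(a):\mathbf P\in\mathcal A\}$, and let $\delta=|\mathcal A(b)|/q^N$.

Choose $J=\lceil N\ln q/\delta\rceil$ translates of $\mathcal A(b)$ independently and uniformly. The expected number of uncovered points is $q^N(1-\delta)^J<1$, so some choice covers $\mathbb F_q^N$. Let $Z$ be the union of the same translates of $\bigcup_{a\in G'}\mathcal A(a)$. Adding a constant vector preserves $\mathcal P_s^N$, so Lemma 15 applies to $Z$. Using $J\le(1+N\ln q)/\delta$, we get
$$|\mathcal A(b)|\le t(1+N\ln q)\left(\frac{sq}t\right)^N\max_{a\in G'}|\mathcal A(a)|.\tag{14}$$

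By continuity, we may assume that the distribution of $\mathbf P$ is rational. For a multiple $M$ of its denominators, put $N=nM$ and let $\mathcal A$ be the set of sequences of length $M$ over $\mathcal P_s^n$ with exactly this empirical distribution. Then $\mathcal A(a)$ is the type class of the distribution of $\mathbf P(a)$, so $\log|\mathcal A(a)|=M\,H(\mathbf P(a))+o(M)$. Taking logarithms in eq. (14), dividing by $M$ and letting $M\to\infty$ gives
$$H(\mathbf P(b))\le\max_{a\in G'}H(\mathbf P(a))+n\log\frac{sq}t.$$

For each $t=1,\dots,|G|$, take $G'$ to consist of the $t$ points of $G$ with the smallest entropies. Average the resulting inequalities over $t$ and use $|G|!\ge(|G|/e)^{|G|}$. This gives the lemma. ∎
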